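\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathcal{H}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A short proof of causal identification of infection outcomes\\ in a clustered population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When infection can pass in both directions between members of a cluster, a person's exposure is partly a consequence of their own outcome. Cai, Kenah and Crawford gave a formula that nevertheless identifies a person's risk of infection when all treatments, and the infection times of all other members, are fixed by intervention. Their proof identifies a latent waiting time for each interval between infections and then reassembles the potential infection time from these pieces. This paper gives a direct proof. The observed hazard along the prescribed history is the hazard of the potential infection time itself, and the formula is a telescoping sum of its survival function. No independence is needed among the person's successive waiting times, or among those of the other members, and the original identification lemma becomes a corollary. The exchangeability assumptions are read jointly, as the original proof uses them. Two examples show that the formula is false if they are imposed only one at a time.
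\end{abstract}

\section{Introduction}

Vaccines are often evaluated in households and other small groups whose members can infect one another. Treated and untreated people may then face different exposure to infection, even in a randomized trial. One remedy is to compare their risks with the infection times of everyone else held fixed. Such risks must be recovered from data in which those times were not fixed.

Cai, Loh and Crawford \cite{clc} studied this problem for groups of two. Cai, Kenah and Crawford \cite[Theorem~1]{ckc} extended the identification formula to clusters of any size, and theirs is the only proof of the general formula that we know. Both papers split the infection time into latent waiting times and use a competing risks argument. Much of the work in \cite{ckc} goes into putting these waiting times back together.

Related tools come from survival analysis and longitudinal causal inference. Under independent censoring, the probability of remaining uncensored cancels from the observed hazard \cite[Section~1.3]{fh}. Effects of treatment regimes \cite{robins} are often studied by censoring a subject at the first departure from the regime \cite{hernan}, and multistate hazards have been used to identify survival under a prescribed treatment time \cite{xu}. Ryalen, Stensrud and R{\o}ysland \cite{rsr} build a general martingale theory for point processes around the departure time. However, their positivity condition excludes regimes from which departure at some instant is certain, as happens when an infection is prescribed at an exact time.

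In this paper, we apply the classical cancellation to the potential infection time as a whole. Two observations then prove the formula. First, the observed risk set along the prescribed history is the potential risk set intersected with an event that cancels from the hazard. Second, each term of the formula is a decrement of a single survival function. We also make explicit a joint independence condition that is tacit in \cite{ckc}, and show that it cannot simply be omitted. Proofs are in the Appendix and rely on no cited result.

\section{Setting and notation}

We use the model of \cite{ckc} with fewer subscripts. A cluster has $n$ members, with treatments $\X$, covariates $\bL$, and infection times $T_1,\ldots,T_n$. Fix a member $i$ and a treatment vector $\x$. All probabilities are conditional on $\bL=\bl$.

A deterministic history $\bh$ of the other members prescribes that $\varphi_k$ is infected at time $t_k$ for $k=1,\ldots,n-1$, where
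\[
0=t_0<t_1<\cdots<t_{n-1}<t_n=\infty .
\]
Write $\bh(u)$ for its record of who is infected, and when, during $[0,u]$. The observed history of the other members is $\bH$.

After the $k$th infection in the cluster (or at time zero, if $k=0$), each uninfected member $j$ has a latent waiting time $I_j^k>0$. The shortest of these gives the next infection and censors the rest. Ties are broken in a fixed order with $i$ last. Let $I_j^k(\x,\bh)$ be the potential value of $I_j^k$ when the treatments are $\x$ and the first $k$ infections are those of $\bh$. The potential infection time of $i$ is
\begin{equation}
T_i(\x,\bh)=t_k+I_i^k(\x,\bh),\quad\text{where $k$ is the first index with } I_i^k(\x,\bh)<t_{k+1}-t_k ,
\label{eq:T}
\end{equation}
and the potential outcome is $Y_i(t;\x,\bh)=\mathbf{1}\{T_i(\x,\bh)\le t\}$. Thus $I_i^k(\x,\bh)$ matters only on the event $T_i(\x,\bh)>t_k$.

Let $\bH^*$ be the history of the other members under $\x$ when $i$ cannot transmit. As in \cite[Section~3.3]{ckc}, it is generated by the same competition among their potential waiting times, with $i$ left out.

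Following \cite{ckc}, we take times to have densities, and write $p(\cdot)$ for a density in the times that an event fixes and a probability in everything else. Independence from a history means that these densities factor at the history $\bh$ under consideration. Regular versions of the conditional laws are fixed throughout, with identical events given the same density, and the assumptions refer to these versions. Other versions of the observed densities change the conclusions only on a null set of histories; see \cite{gr} for this issue in general.

\section{Identification of average potential infection outcomes}

\subsection{Assumptions}

The following are assumed for all $\bh$ and $k=0,\ldots,n-1$. We refer to Assumptions 1--6 of \cite{ckc} as A1--A6.

\begin{assumption}[No effect of future infections]\label{as:excl}
Each $I_j^k(\x,\bh)$ depends on $\bh$ only through $\bh(t_k)$.
\end{assumption}
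This is part of A1. It makes the sequential construction of $\bH^*$ well defined.

\begin{assumption}[Exchangeability while at risk]\label{as:exch}
Given $T_i(\x,\bh)>t_k$,
\[
I_i^k(\x,\bh)\ \indep\ \Big(\big(I_{\varphi_m}^k(\x,\bh)\big)_{m>k},\ \bH^*(t_k),\ \X\Big).
\]
\end{assumption}
The three entries on the right are the competing waiting times of A2, the past exposure of A3, and the treatments of A4. Assumption~\ref{as:exch} takes them together, on the event where the waiting time of $i$ is running. Section~\ref{sec:reading} discusses this reading.

\begin{assumption}[Consistency]\label{as:cons}
If $\X=\x$ and the first $k$ infections in the cluster are those of $\bh$, then $I_j^k=I_j^k(\x,\bh)$ for every member $j$ not yet infected.
\end{assumption}
This is A5, which is stated in \cite{ckc} for a generic member.

\begin{assumption}[Positivity]\label{as:pos}
For all $u>0$, $\ p\big(\X=\x,\ \bH(u)=\bh(u),\ T_i>u\big)>0$.
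\end{assumption}
This is all that we need from A6. It says that the denominators in \eqref{eq:F} below are defined and nonzero.

\subsection{Identification of the controlled infection risk}

For $u>t_k$, define the observable quantities
\begin{align*}
S^k(u)&=\Pr\big(T_i>u,\ T_{\varphi_m}>u\text{ for }m>k \,\big|\, T_{\varphi_m}=t_m\text{ for }m\le k,\ \X=\x\big),\\
f^k(u)&=p\big(T_i=u,\ T_{\varphi_m}>u\text{ for }m>k \,\big|\, T_{\varphi_m}=t_m\text{ for }m\le k,\ \X=\x\big).
\end{align*}
Put $F_k(s)=0$ for $s\le0$, and for $s>0$ put
\begin{equation}
F_k(s)=1-\exp\bigg[-\int_{t_k}^{t_k+s}\frac{f^k(u)}{S^k(u)}\,du\bigg].
\label{eq:F}
\end{equation}
The main result is Theorem~1 of \cite{ckc}.

\begin{thm}[Identification of the controlled infection risk]\label{thm:main}
Under Assumptions \ref{as:excl}--\ref{as:pos}, for every $t\ge0$,
\begin{equation}
\E\big[Y_i(t;\x,\bh)\,\big|\,\bL=\bl\big]
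=\sum_{j=0}^{n-1}F_j\big(\min\{t,t_{j+1}\}-t_j\big)\prod_{k=0}^{j-1}\big(1-F_k(t_{k+1}-t_k)\big),
\label{eq:main}
\end{equation}
where an empty product equals one.
\end{thm}

The interpretation of $F_k$ as a waiting time distribution is the starting point in \cite[Lemma~1]{ckc}. Here it is a by-product of the proof.

\begin{cor}[Identification of the waiting times]\label{cor:wait}
Under Assumptions \ref{as:excl}--\ref{as:pos}, for every $s>0$,
\[
F_k(s)=\Pr\big(I_i^k(\x,\bh)<s\,\big|\,T_i(\x,\bh)>t_k\big).
\]
In particular, $F_k$ is the marginal distribution function of $I_i^k(\x,\bh)$ whenever this waiting time is independent of the event $T_i(\x,\bh)>t_k$.
\end{cor}

\section{Comparison to the original argument}

\subsection{Joint and separate independence}\label{sec:reading}

As printed, A2--A4 say that $I_i^k(\x,\bh)$ is independent of each competing waiting time, of $\bH^*(t_k)$, and of $\X$, one at a time. The proofs in \cite{ckc} use more. The proof of their Lemma~1 multiplies the survival functions of all competitors, and then conditions on the past history and the treatments together. The proof of their Theorem~1 discards the condition that the earlier waiting times of $i$ were censored. These steps treat $I_i^k(\x,\bh)$ as independent of the whole vector
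\[
\Big(\big(I_{\varphi_m}^k(\x,\bh)\big)_{m>k},\ \bH^*(t_k),\ \X,\ \mathbf{1}\{T_i(\x,\bh)>t_k\}\Big).
\]
That independence implies Assumption~\ref{as:exch}, by conditioning on the last coordinate. It also implies the last hypothesis of Corollary~\ref{cor:wait}. Both original results are therefore recovered under the conditions their proofs use.

The literal reading of A2--A4 is not enough for any proof. Nor is it enough to adopt just one of the two features of Assumption~\ref{as:exch}.

\begin{prop}[Failure under separate independence]\label{prop:counter}
For $n=2$ there are two models in which A1--A6 hold as printed for both members, but \eqref{eq:main} is false. In the first, each of A2--A4 also holds given $T_i(\x,\bh)>t_k$. In the second, the joint independence displayed in Assumption~\ref{as:exch} holds unconditionally.
\end{prop}

The examples use a standard Farlie--Gumbel--Morgenstern distribution. The gap between pairwise and joint independence has been pointed out for a different causal identification argument in \cite{ost}.

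\subsection{Steps that are no longer needed}

The original proof identifies the marginal laws of the waiting times, with separate arguments for the first, the intermediate, and the last. It then partitions the outcome by interval of infection, expands each part by the chain rule, and changes the conditioning in each factor until those marginal laws appear.

The proof below keeps the cancellation from the first stage and has no second stage. It uses independence once, and never needs the marginal laws of the waiting times. The telescoping sum that ends it is implicit in the proof of \cite[Theorem~3]{ckc}, where it is used after the main theorem and under an additional pairwise hazard model.

The omitted steps carried hypotheses with them. In Theorem~\ref{thm:main}, the waiting times of the other members may depend on one another and on $\X$. The successive waiting times of $i$ may also be dependent, for instance through an unmeasured personal susceptibility that is unrelated to the treatments and to the other members.

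\section{Discussion}

The feedback that makes contagion difficult starts only when the focal individual is infected. A hazard concerns the time before that happens, so feedback does not enter it. This is why one censoring calculation identifies the controlled risk in a cluster of any size.

The practical limitations of \cite{ckc} remain. Exact infection times are required, and exchangeability cannot be verified from the observed data alone. The weaker hypotheses noted above concern the controlled risk only: identifying the distribution of $\bH^*$, in order to average over exposure, requires exchangeability for the other members as well.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $T=T_i(\x,\bh)$, with density $g$ and survival function $G(u)=\Pr(T>u)$. Fix $k$ and $u\in(t_k,t_{k+1})$, and let
\[
R=\{\X=\x,\ \bH(u)=\bh(u)\},\qquad R^*=\{\X=\x,\ \bH^*(u)=\bh(u)\}.
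\]
Then
\begin{equation}
R\cap\{T_i>u\}=R^*\cap\{T>u\},\qquad R\cap\{T_i=u\}=R^*\cap\{T=u\}.
\label{eq:events}
\end{equation}
Indeed, suppose $\X=\x$. While $i$ is uninfected and the history follows $\bh$, the observed waiting times are those that generate $\bH^*$ and $T$, by Assumptions \ref{as:excl} and \ref{as:cons}. So both sides say that the others' waiting times produce $\bh(u)$, that $I_i^m(\x,\bh)\ge t_{m+1}-t_m$ for $m<k$, and that $I_i^k(\x,\bh)$ exceeds (respectively, equals) $u-t_k$.

The event $R^*$ says that $\X=\x$, $\bH^*(t_k)=\bh(t_k)$, and $I_{\varphi_m}^k(\x,\bh)>u-t_k$ for all $m>k$. By Assumption~\ref{as:exch}, it is independent of $I_i^k(\x,\bh)$ given $T>t_k$. With $c=p(R^*\mid T>t_k)$, \eqref{eq:events} therefore gives
\[
p(R,\ T_i>u)=c\,G(u),\qquad p(R,\ T_i=u)=c\,g(u).
\]
The left sides are $S^k(u)$ and $f^k(u)$, each multiplied by the density of their common conditioning event. The first is positive by Assumption~\ref{as:pos}, so $G>0$ and $f^k/S^k=g/G=-(\log G)'$ almost everywhere on $(t_k,t_{k+1})$. Integrating,
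\begin{equation}
1-F_k(v-t_k)=G(v)/G(t_k)\qquad\text{for finite } v\in[t_k,t_{k+1}].
\label{eq:ratio}
\end{equation}

Since $G(0)=1$, the product in the $j$th term of \eqref{eq:main} is $G(t_j)$. The term itself is thus
\[
G(\min\{t,t_j\})-G(\min\{t,t_{j+1}\}),
\]
also when $t\le t_j$, where both vanish. These terms sum to $1-G(t)=\Pr(T\le t)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wait}]
By \eqref{eq:T}, \eqref{eq:F} and Assumption~\ref{as:excl}, neither side depends on the times $t_m$ with $m>k$. We may therefore take $t_{k+1}>t_k+s$. The claim is then \eqref{eq:ratio} with $v=t_k+s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $(E_1,E_2,E_3)$ have the positive density $e^{-s_1-s_2-s_3}\big[1+\prod_m(1-2e^{-s_m})\big]$ on $(0,\infty)^3$, so that
\[
\Pr(E_1>s_1,\,E_2>s_2,\,E_3>s_3)=e^{-s_1-s_2-s_3}\Big[1+\prod_{m=1}^3(1-e^{-s_m})\Big].
\]
Setting one argument to zero shows that these are pairwise independent unit exponentials.

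In both models there are no covariates, the waiting times do not depend on $\x$ or $\bh$, and $I_1^0=E_1$, $I_2^0=E_2$. Each model uses $E_3$ once, as specified below. All remaining treatments are fair coins and all remaining waiting times are unit exponentials, independent of each other and of $(E_1,E_2,E_3)$. Exclusion, consistency and positivity hold by construction, and the asserted independences follow from pairwise independence. Take $i=1$. In both models $I_1^0$ and $I_1^1$ are independent unit exponentials, so the left side of \eqref{eq:main} is $1-e^{-t}$.

In the first model, let $X_1=\mathbf{1}\{E_3>\log2\}$ and take $x_1=1$. Then
\[
S^0(u)=e^{-2u}\big[1+\tfrac12(1-e^{-u})^2\big],
\]
and $f^0=-\tfrac12(S^0)'$ by symmetry in $E_1$ and $E_2$. For $0<t\le t_1$, the right side of \eqref{eq:main} is $1-\sqrt{S^0(t)}<1-e^{-t}$.

In the second model, let $I_1^1=E_3$. Then $F_0(s)=1-e^{-s}$. Since $f^1=-(S^1)'$,
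\[
1-F_1(s)=\Pr(E_3>s\mid E_1>t_1,\ E_2=t_1)
=e^{-s}\big[1+(1-e^{-t_1})(1-2e^{-t_1})(1-e^{-s})\big].
\]
For $t>t_1$, the right side of \eqref{eq:main} is $1-e^{-t_1}\big(1-F_1(t-t_1)\big)$. This differs from $1-e^{-t}$ whenever $t_1\ne\log2$.
\end{proof}

\end{document}
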